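# MINIMAX BOUNDS UNDER ARBITRARY ORDER RESTRICTIONS AND PRODUCT SUBSETS OF CONVEX CONES IN GAUSS SPACE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** – Korányi and MacGibbon found the second order term of the minimax risk for a normal mean lying in a large ball and in a chamber of a reflection group. We consider every partial order on $n$ means with arbitrary known variances, the loss and the ball being weighted by the precisions. We show (1) that a closed cone defined by convex constraints on pairs of independent centred Gaussian vectors, of any dimensions, contains a product set whose probability is at least the eighth power of its own, (2) that a convex programme in at most $2n$ variables gives, within a factor 4, both the second order minimax term and the exponent of the probability that Brownian particles respect the order, (3) that for equal variances and regular layered orders of growing degree it gives the minimax term with relative error tending to zero, and (4) how to construct an estimator whose second order gain is at least $1/4-o(1)$ times the optimal one as $n\to\infty$.

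*AMS classification:* Primary 62C20; 60G15; secondary 35P15; 60J65; 62F30

*Keywords:* Asymptotic risk; Order restricted inference; Gaussian measure; Non-colliding processes; Principal eigenvalue

**RÉSUMÉ.** – Nous montrons qu'un cône fermé défini par des contraintes convexes portant sur des paires de vecteurs gaussiens centrés indépendants contient un produit dont la probabilité est au moins la puissance huitième de la sienne. Pour tout ordre partiel et des variances connues quelconques, un programme convexe donne, à un facteur 4 près, l'exposant de survie brownien et le terme du second ordre du risque minimax pondéré sur une grande boule. Pour ce dernier il est asymptotiquement exact lorsque les variances sont égales et que l'ordre est formé de couches régulières de grand degré. Nous construisons un estimateur qui réalise en grande dimension au moins $1/4-o(1)$ du gain optimal.

## 1. Introduction

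An experimenter often knows in advance how some of the mean responses are ordered. A control may lie below every treatment, one group of treatments may lie below another, or the response in a factorial design may increase with each factor. Moreover, the samples are seldom of equal size (see Robertson, Wright and Dykstra [26]). The minimax risk measures what such knowledge is worth. Our purpose is to estimate this worth for all partial orders at once.

Let $X$ be $N_n(\omega,I_n)$, with $n\ge2$. The risk of an estimator $\delta$ and the minimax risk on a set $\Omega$ are
$$R(\omega,\delta)=\mathbb E_\omega|\delta(X)-\omega|^2,\qquad \rho(\Omega)=\inf_\delta\sup_{\omega\in\Omega}R(\omega,\delta).$$
We recall a theorem going back to Levit [21], Berkin and Levit [4] and Bickel [5]; see [18, Theorem 1.1].

**THEOREM 1.1.** – *Let $\Omega\subset\mathbb R^n$ be a convex body and $\lambda(\Omega)$ the smallest Dirichlet eigenvalue of $-\Delta$ on its interior. Then, as $t\to\infty$,*
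$$\rho(t\Omega)=n-4\lambda(\Omega)t^{-2}+o(t^{-2}).$$

Suppose that means $\theta_i$, observed with variances $\sigma_i^2$, increase along a strict partial order $\prec$ on $\{1,\dots,n\}$. The standardized means $\omega_i=\theta_i/\sigma_i$ then lie in the closure of the *order cone*
$$C=\{x\in\mathbb R^n:\ \sigma_ix_i<\sigma_jx_j\ \text{ whenever } i\prec j\}.\tag{1}$$
As in Korányi and MacGibbon [18] we take $\Omega=\overline C\cap B$, where $B$ is the unit ball. The cone carries a positive homogeneous harmonic function $h$ vanishing on its boundary. Let $N$ be its degree, and let $z_\nu$ denote the first positive zero of the Bessel function $J_\nu$. Separation of variables gives
$$\lambda(\Omega)=z_\nu^2,\qquad \nu=N+\tfrac n2-1.\tag{2}$$
The number $N$ also has a probabilistic meaning. Independent Brownian particles with variances $\sigma_i^2$, started in positions strictly compatible with the order, respect it up to time $t$ with a probability asymptotic to a constant times $t^{-N/2}$ (Bañuelos and Smits [1]).

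When $C$ is a chamber of a finite reflection group, $N$ is the number of reflecting hyperplanes (Bérard and Besson [3]; see also [14]). This is the case solved in [18]. For equal variances it covers only disjoint unions of chains, and it does not cover a chain with general variances.

Other orders have been studied one at a time. The order with one element above all the others is the pursuit problem of Bramson and Griffeath [7] and Kesten [17], for which Li and Shao [22] proved $N\sim\frac12\log n$ when the variances are equal. Ben-Naim and Krapivsky [2] approximate such exponents by those of circular cones with the same solid angle, which gives a lower bound. Recent work [11,30] determines the order of the principal eigenvalue of a convex body placed in a suitable affine position. Here, however, the position is prescribed, and by (2) the order of $\lambda(\Omega)$ does not determine that of $N$ when $N=o(n)$. We know of no earlier two-sided estimate of $N$, with universal constants, for a general order.

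Our main result is that one may always separate the particles by *deterministic* barriers, at the price of a universal factor in the logarithm of the probability. The particles then become independent. This requires neither the Markov property nor any symmetry. In Section 2 we prove that a closed cone $K$ defined by convex constraints on pairs of independent centred Gaussian vectors contains a product $A_1\times\dots\times A_n$ with
$$\mathbb P(A_1\times\dots\times A_n)\ \ge\ \mathbb P(K)^8.\tag{3}$$
The exponent does not depend on $n$, on the dimensions, on the covariances or on the number of constraints.

In Section 3 we obtain sharper results for the cones (1). A convex programme, with value $N^*$, satisfies
$$\tfrac14N^*\le N\le N^*,\qquad \tfrac14z_{\nu^*}^2\le\lambda(\Omega)\le z_{\nu^*}^2,\qquad \nu^*=N^*+\tfrac n2-1.$$
We also bound $N^*-N$ in terms of the Lagrange multipliers of the programme, and this leads to exact constants. For example, for a monotone factorial design with $n=2^r$ cells and equal variances, $4\lambda(\Omega)\sim\pi^2n^2\log_2n$. Section 4 constructs estimators. We do not obtain an exact formula for a general order. The best exponent in (3) lies between 2 and 8, and we do not know its value.

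Comparison with a product has several precedents. Donoho, Liu and MacGibbon [13] used hardest rectangular subproblems for orthosymmetric parameter sets. The work of Kahn and Kim [16] and Cardinal et al. [10] on sorting relates the volume of an order polytope to its largest inscribed box. Krapivsky and Redner [19] used a deterministic barrier heuristically in the pursuit problem. Additive error bounds for product approximations were given by Brandão and Harrow [8] for bounded interactions and by Lacker, Mukherjee and Yeung [20] for smooth log-concave densities. These last two results do not apply to hard constraints.

## 2. Product subsets of a convex set described by constraints on few variables

Let $\gamma_1,\dots,\gamma_n$ be centred Gaussian measures on separable Banach spaces $E_1,\dots,E_n$, and let $\gamma$ be their product. We call $K\subset\prod E_i$ *$k$-local* if it is an intersection of closed convex sets $K_\alpha$, the constraints, where membership in $K_\alpha$ depends only on the coordinates in a set $T_\alpha$ of at most $k$ indices.

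The factors $A_i$ will be dilated translates of the coordinate sections of $K$ through its Gaussian barycentre. To bound the measure of such a section one would like to condition on all the other coordinates, but the chain rule for entropy does not allow this for every $i$ at once. We therefore condition on a random part of them, and recover the missing constraints from independent copies.

Let $Y$ take values in a space carrying a centred Gaussian reference measure. We write $D(Y|Z)$ for the expected relative entropy of the conditional law of $Y$ given $Z$ with respect to that measure, and $D(Y)$ when there is no conditioning. These quantities are non-negative. For a product reference measure,
$$D(Y,Y'|Z)=D(Y'|Z)+D(Y|Y',Z),\qquad D(Y|Z)\le D(Y|Y',Z).\tag{4}$$
If $D(Y|Z)<\infty$, $\mathbb EY=0$ and $w$ has finite Cameron–Martin norm $\|w\|$, then
$$D(Y+w|Z)=D(Y|Z)+\tfrac12\|w\|^2.\tag{5}$$
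Indeed, the Cameron–Martin formula (see Bogachev [6]) gives (5) with the extra term $\mathbb E\hat w(Y)$, where $\hat w$ is the measurable linear form associated with $w$. This form is an $L^2$ limit of continuous linear forms. The differences are Gaussian, so the convergence also holds in $L^1$ of any law of finite entropy. Hence the extra term vanishes.

The following lemma is an entropic form of a familiar bound for sections through a barycentre (cf. Milman and Pajor [24]).

**LEMMA 2.1.** – *Let $(Y,Z)$ take its values in a closed convex subset $Q$ of a product of two separable Banach spaces. Suppose that $Z$ is integrable, and let $\gamma'$ be the reference measure for $Y$. Then*
$$-\log\gamma'\{y:(y,\mathbb EZ)\in Q\}\le D(Y|Z).$$

*Proof.* – Let $Q_z=\{y:(y,z)\in Q\}$ and $F(z)=-\log\gamma'(Q_z)$. The function $F$ is convex because Gaussian measures are log-concave. It is lower semicontinuous by Fatou's lemma, since $Q$ is closed. A law carried by $Q_z$ has relative entropy at least $F(z)$. Thus $D(Y|Z)\ge\mathbb EF(Z)\ge F(\mathbb EZ)$. $\square$

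**THEOREM 2.1.** – *Let $K$ be $k$-local with $\gamma(K)>0$, and let $m$ be the mean of $\gamma$ conditioned on $K$. Regarding $E_i$ as a subspace of the product, put*
$$V_i=\{v\in E_i:\ m+v\in K\},\qquad A_i=k^{3/2}m_i+k^{1/2}V_i.$$
*Then*
$$A_1\times\dots\times A_n\subset k^{3/2}K\qquad\text{and}\qquad\prod_{i=1}^n\gamma_i(A_i)\ge\gamma(K)^{k^3}.$$
*In particular, if $K$ is a cone, the product is contained in $K$.*

*Proof.* – We have $m\in K$, since $K$ is closed and convex. Let $v_i\in V_i$ for each $i$. On the coordinates in $T_\alpha$, the point $m+k^{-1}\sum_iv_i$ agrees with
$$\frac1k\sum_{i\in T_\alpha}(m+v_i)+\Big(1-\frac{|T_\alpha|}k\Big)m\ \in K.$$
It therefore satisfies every constraint, and the inclusion follows.

Let $\xi$ have law $\gamma(\cdot|K)$ and put $\eta=\xi-m$. Every continuous linear form $\ell$ satisfies $|\ell(m)|\le\gamma(K)^{-1/2}\|\ell\|_{L^2(\gamma)}$, so $\|m\|^2=\sum\|m_i\|^2$ is finite. Consequently $\eta$ has a density in $L^2(\gamma)$, and (5) gives
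$$-\log\gamma(K)=D(\xi)=D(\eta)+\tfrac12\|m\|^2.\tag{6}$$

For $i\notin S$ put $D_i(S)=D(\eta_i|\eta_S)$, where $\eta_S=(\eta_j)_{j\in S}$. By (4),
$$\sum_{i\notin S}D_i(S)\le D(\eta_{S^c}|\eta_S)\le D(\eta).$$
Choose $S$ at random, including each index independently with probability $1-1/k$, and let $\bar D_i=\mathbb E[D_i(S)\mid i\notin S]$. Taking expectations, we obtain
$$\sum_i\bar D_i\le kD(\eta).\tag{7}$$

Now fix $i$ and colour the other indices with $k$ colours. Let $S_a$ be the set of those whose colour is not $a$. We claim that
$$-\log\gamma_i(A_i)\le\sum_{a=1}^kD_i(S_a)+\tfrac12k^3\|m_i\|^2.\tag{8}$$
We use a rotation of independent copies, as in Schechtman, Schlumprecht and Zinn [28]. Let $\eta^1,\dots,\eta^k$ be independent copies of $\eta$, and set
$$\bar\eta=\frac1k\sum_a\eta_i^a,\qquad Y=k^{1/2}\bar\eta+k^{3/2}m_i,\qquad Z=\big(\eta_i^a-\bar\eta,\ \eta^a_{S_a}\big)_{1\le a\le k}.$$
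Under $\gamma_i^{\otimes k}$, the average multiplied by $k^{1/2}$ has law $\gamma_i$ and is independent of the deviations from the average. Hence (4) and the independence of the copies give
$$D(k^{1/2}\bar\eta\,|Z)\le D\big((\eta_i^a)_a\,\big|\,(\eta^a_{S_a})_a\big)=\sum_aD_i(S_a).$$
By (5), $D(Y|Z)$ is at most the right hand side of (8).

Let $Q$ be the set of all $(y,(z^a,w^a)_a)$ with the following property. For each $a$, the coordinates
$$x_i=m_i+k^{-1/2}(y-k^{3/2}m_i)+z^a,\qquad x_j=m_j+w_j^a\quad(j\in S_a)$$
satisfy all the constraints with $T_\alpha\subset S_a\cup\{i\}$. This set is closed and convex. It contains $(Y,Z)$, because the displayed coordinates are then those of $m+\eta^a\in K$.

We have $\mathbb EZ=0$. If $i\in T_\alpha$, the at most $k-1$ other elements of $T_\alpha$ miss some colour $a$, so that $T_\alpha\subset S_a\cup\{i\}$. Thus every constraint involving $i$ occurs in the definition of $Q$. The remaining constraints are satisfied by $m$. The section of $Q$ at $0$ is therefore exactly $A_i$, and Lemma 2.1 proves (8).

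Finally, choose the colours independently and uniformly. Each $D_i(S_a)$ then has expectation $\bar D_i$. Summing (8) over $i$ and using (7) and (6), we find
$$-\sum_i\log\gamma_i(A_i)\le k^2D(\eta)+\tfrac12k^3\|m\|^2\le-k^3\log\gamma(K).\qquad\square$$

*Remark.* – The half-plane $x_1\le x_2$ has standard Gaussian measure $1/2$, while its largest product subset has measure $1/4$. So the exponent in (3) cannot be less than 2. Convexity cannot be dropped either. The cone of pairs in $\mathbb R^d\times\mathbb R^d$ with non-negative inner product has measure $1/2$, but by concentration on the sphere its product subsets have measure exponentially small in $d$.

**COROLLARY 2.1.** – *Let $X_1,\dots,X_n$ be independent centred continuous Gaussian processes on a compact metric space, with arbitrary covariances. For a partial order $\prec$ put*
$$P=\mathbb P(X_i\le X_j\text{ everywhere, for all }i\prec j),\qquad P^*=\sup\prod_i\mathbb P(a_i\le X_i\le b_i\text{ everywhere}).$$
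*The supremum is over non-random functions $a_i,b_i$, continuous or identically infinite, with $b_i\le a_j$ for $i\prec j$. Then $P^8\le P^*\le P$.*

*Proof.* – The second inequality is immediate. For the first we may assume $P>0$ and apply Theorem 2.1 with $k=2$. The set $A_i$ consists of the functions lying between
$$a_i=\sqrt2\,\big(m_i+\max_{j\prec i}m_j\big)\qquad\text{and}\qquad b_i=\sqrt2\,\big(m_i+\min_{j\succ i}m_j\big).$$
For $i\prec j$ we have $b_i\le\sqrt2(m_i+m_j)\le a_j$. $\square$

Here is an application in which no differential equation is available.

**COROLLARY 2.2.** – *Let $X_1,\dots,X_n$ be independent standard fractional Brownian motions of index $H\in(0,1)$, and let $P_T$ be the probability that they respect a partial order $\prec$ on $[1,T]$. Put*
$$M_H=\inf\sum_i\big\{(b_i-a_i)^{-1/H}+a_i^2+b_i^2\big\},$$
*the infimum being over real $a_i<b_i$ with $b_i\le a_j$ for $i\prec j$. There are $c,c'>0$, depending only on $H$, such that*
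$$cM_H\le n-\frac{\log P_T}{\log T}\le c'M_H\qquad(T\ge e).$$
*For the simple order, $M_H$ is of exact order $n^{(2H+3)/(2H+1)}$.*

*Proof.* – The constants below depend only on $H$ and may change from line to line. We pass to the stationary process $Y(s)=e^{-Hs}X(e^s)$ on $[0,S]$, where $S=\log T\ge1$. Its covariance decays exponentially.

The small ball estimate for fractional Brownian motion [25] gives $\mathbb P(\sup_{[0,1]}|Y|\le\ell)\ge\exp\{-c'(1+\ell^{-1/H})\}$. By the Gaussian correlation inequality [27], the same holds on $[0,S]$ with the exponent multiplied by $2S$.

The constant function 1 on $[0,S]$ has squared Cameron–Martin norm $O(S)$. To see this, use a smooth partition of unity in $\log t$ to write $t^H$ on $[1,T]$ as a sum of $O(S)$ functions $g_l(t)=e^{lH}g(e^{-l}t)$, where $l\in\mathbb Z$ and $g\in C_c^\infty(0,\infty)$ is fixed. For two-sided fractional Brownian motion the squared norm of $g$ is a constant times $\int|\xi|^{1+2H}|\hat g(\xi)|^2d\xi$. The inner product of $g_l$ and $g_{l'}$ is therefore $O(e^{-(1+H)|l-l'|})$, which gives the assertion.

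Translation by $w$ multiplies the measure of a symmetric set by at least $e^{-\|w\|^2/2}$. For constants $a<b$ we thus have
$$-\log\mathbb P(a\le Y\le b)\le c'S\{1+(b-a)^{-1/H}+a^2+b^2\}.$$
Each summand in $M_H$ is bounded below, so the upper bound follows.

For the lower bound take the barriers of Corollary 2.1, and put $D_i=-\log\mathbb P(a_i\le Y\le b_i)$. Then $\sum D_i\le-8\log P_T<\infty$. The time averages of the barriers satisfy $\bar a_i<\bar b_i$, and $\bar b_i\le\bar a_j$ for $i\prec j$. The time average of $Y$ has variance $O(1/S)$, so
$$D_i\ge cS\,\mathrm{dist}(0,[\bar a_i,\bar b_i])^2.$$

Suppose that $\ell=\bar b_i-\bar a_i$ is finite. The set where $b_i-a_i\le2\ell$ has measure at least $S/2$, so it contains at least $S/(2\tau)$ points of some translate of $\tau\mathbb Z$. By the moving average representation [23], the conditional variance of $Y(s+\tau)$ given the past up to time $s$ is at least $c\tau^{2H}$ for $\tau\le1$. Take for $\tau$ a large multiple of $\ell^{1/H}$, which is possible when $\ell$ is below some $\ell_0>0$. At each of these points the conditional probability of lying between the barriers is then at most $1/2$. Hence $D_i\ge cS\ell^{-1/H}$ for $\ell\le\ell_0$.

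In $[\bar a_i,\bar b_i]$ choose a subinterval of length $\min(\ell,\ell_0)$ containing the point nearest to $0$. These subintervals are admissible for $M_H$, and the $i$th contributes at most $c'(1+D_i/S)$. This proves the lower bound.

For the simple order put $u^2=\frac2n\sum(a_i^2+b_i^2)$. At least half of the intervals lie in $[-u,u]$, and they do not overlap. The sum defining $M_H$ is therefore at least $cn\{(n/u)^{1/H}+u^2\}\ge cn^{(2H+3)/(2H+1)}$. Adjacent intervals of length $n^{-2H/(2H+1)}$, placed around the origin, attain this order. $\square$

For $H=1/2$ the last exponent is 2, in agreement with the value $N=n(n-1)/2$ for the chamber.

## 3. The principal eigenvalue on the intersection of a ball and an order cone

From now on $\gamma$ is the standard Gaussian measure. By a *pairwise cone* we mean a non-empty set $C\subset\mathbb R^n$ defined by finitely many strict homogeneous linear inequalities, each involving at most two coordinates. This includes the cones (1), with or without sign constraints. Formula (2) holds for these cones. Since $h>0$ and $-\Delta h+x\cdot\nabla h=Nh$, we also have
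$$N=\inf\Big\{\int|\nabla u|^2d\gamma:\ u\in C_c^\infty(C),\ \int u^2d\gamma=1\Big\}.\tag{9}$$

For an open interval $I=(a,b)$ let $\mu(I)=\mu(a,b)$ be the same infimum in one dimension. Let $\kappa_\beta(I)$ be the smallest Dirichlet eigenvalue of $-d^2/dy^2+\beta^2y^2$ on $I$. If $\varphi$ is the product of $u$ and the square root of the normal density, then
$$\int u'^2d\gamma=\int\Big(\varphi'+\frac y2\varphi\Big)^2dy=\int\Big(\varphi'^2+\frac{y^2}4\varphi^2\Big)dy-\frac12 .$$
The last expression shows that $\mu+\frac12=\kappa_{1/2}$. The middle one and the triangle inequality show that
$$\sqrt{\mu(I+c)}\le\sqrt{\mu(I)}+|c|/2.\tag{10}$$
The function $\mu$ is differentiable in the finite endpoints and decreases strictly as the interval grows. It is convex in the endpoints, by Brascamp and Lieb [9, Section 6]. Thus
$$N^*=\inf\Big\{\sum_{i=1}^n\mu(I_i):\ I_1\times\dots\times I_n\subset C\Big\}\tag{11}$$
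is the value of a convex programme with linear constraints on at most $2n$ endpoints.

For $x\in C$ let $W_i(x)$ be the interval of values which the $i$th coordinate can take in $C$ when the others are held fixed. The identity $(y_i+x_i,y_j+x_j)=(y_i,x_j)+(x_i,y_j)$ shows that
$$\prod_i\big(W_i(x)+x_i\big)\subset C.\tag{12}$$
We combine (12) with the classical device of bounding an eigenvalue along chords (cf. Hersch [15]).

**LEMMA 3.1.** – *If $C$ is a pairwise cone, $x\in C$ and $\beta>0$, then*
$$\sum_i\kappa_\beta(W_i(x))+\beta^2|x|^2\ge\sqrt2\,\beta\,\big(N^*+\tfrac n2\big).$$

*Proof.* – Let $\varphi$ be the normalized eigenfunction belonging to $\kappa_\beta(W_i(x))$, and let $s^2=\sqrt2\beta$. Transplant $\varphi$ to $I_i=s(W_i(x)+x_i)$. Since $(y+x_i)^2\le2y^2+2x_i^2$,
$$\mu(I_i)+\tfrac12\le s^{-2}\int\varphi'^2+\frac{s^2}4\int(y+x_i)^2\varphi^2\le s^{-2}\big\{\kappa_\beta(W_i(x))+\beta^2x_i^2\big\}.$$
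By (12) the product of the $I_i$ lies in $C$. Summing over $i$ gives the result. $\square$

**THEOREM 3.1.** – *For every pairwise cone $C$,*
$$N\le N^*\le\min\big(4N,\ 2N+\tfrac n2\big).$$
*If $\Omega=\overline C\cap B$ and $\nu^*=N^*+\frac n2-1$, then*
$$z_{\nu^*}^2\le\lim_{t\to\infty}t^2\big(n-\rho(t\Omega)\big)=4\lambda(\Omega)\le4z_{\nu^*}^2.\tag{13}$$

*Proof.* – Product test functions in (9) give $N\le N^*$.

Let $u$ be admissible in (9) and put $\mathcal E_i=\int(\partial_iu)^2d\gamma$. Let $m\in C$ be the mean of the law $u^2d\gamma$. The function $x\mapsto\mu(W_i(x))$ is convex, because $C$ is convex and $\mu$ is convex and decreasing. Integrating first in $x_i$ and then using Jensen's inequality, we get
$$\mathcal E_i\ge\int\mu(W_i(x))\,u^2d\gamma\ge\mu(W_i(m)).$$
Integration by parts gives
$$|m_i|=2\Big|\int u\,\partial_iu\,d\gamma\Big|\le2\sqrt{\mathcal E_i}.\tag{14}$$
By (10), $\mu(W_i(m)+m_i)\le4\mathcal E_i$. With (12) this proves $N^*\le4N$.

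Next let $\varphi$ be $u$ times the square root of the normal density, and take $\beta^2=1/8$. Integrating along chords again and applying Lemma 3.1,
$$\sum_i\mathcal E_i+\frac n2=\int\big(|\nabla\varphi|^2+2\beta^2|x|^2\varphi^2\big)\ge\int\Big(\sum_i\kappa_\beta(W_i(x))+\beta^2|x|^2\Big)\varphi^2\ge\frac12\Big(N^*+\frac n2\Big).$$
Hence $N^*\le2N+n/2$, that is, $\nu^*+1\le2(\nu+1)$.

The zero $z_\nu$ increases with $\nu$ (Watson [29]). On the other hand, the substitution $s=r^{2\nu+2}$ in the radial Rayleigh quotient gives
$$\frac{z_\nu^2}{4(\nu+1)^2}=\inf_{v(1)=0}\ \frac{\int_0^1s^{2-1/(\nu+1)}v'(s)^2ds}{\int_0^1v(s)^2ds},$$
which decreases with $\nu$. Therefore
$$\frac{\nu+1}{\nu^*+1}\,z_{\nu^*}\le z_\nu\le z_{\nu^*},\tag{15}$$
and (13) follows from (2) and Theorem 1.1. $\square$

For $C=\{x_1<x_2\}$ one has $N=1$ and $N^*=2$, so the programme is not exact in general. We now show that its error is small when each particle presses against many others.

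Let $C$ be the order cone (1) and put $\mu_i(a,b)=\mu(a/\sigma_i,b/\sigma_i)$. The programme (11) minimizes $\sum\mu_i(a_i,b_i)$ subject to $b_i\le a_j$ for $i\prec j$. We take $a_i=-\infty$ for minimal $i$ and $b_i=+\infty$ for maximal $i$.

The minimum is attained. Indeed, (14) gives $\mu(I)\ge\mathrm{dist}(0,I)^2/4$, which together with the constraints bounds the finite endpoints on a sublevel set, and $\mu(I)\to\infty$ as $|I|\to0$. A minimizer is characterized by the existence of multipliers $f_{ij}\ge0$ ($i\prec j$) such that $f_{ij}(a_j-b_i)=0$ and
$$p_j:=\sum_{i\prec j}f_{ij}=\frac{\partial\mu_j}{\partial a}(a_j,b_j),\qquad q_i:=\sum_{j\succ i}f_{ij}=-\frac{\partial\mu_i}{\partial b}(a_i,b_i).$$
Terms belonging to infinite endpoints are read as zero. Convexity and strict monotonicity give $q_i>0$ unless $i$ is maximal.

**THEOREM 3.2.** – *For every order cone (1) and every such system of multipliers,*
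$$0\le N^*-N\le3\Big(\frac\pi2\Big)^{2/3}\sum_j\Big(\sum_{i\prec j}\sigma_i\,f_{ij}^{3/2}\,q_i^{-1/2}\Big)^{2/3}.$$

*Proof.* – By convexity $\mu_i$ lies above its tangent plane at the minimizer:
$$\mu_i(a,b)\ge c_i+p_ia-q_ib,\qquad\text{where }\ \sum_ic_i=N^*-\sum_{i\prec j}f_{ij}(a_j-b_i)=N^*.\tag{16}$$
Take $u$ and $\mathcal E_i$ as in the preceding proof, and let $\mathbb E,\mathbb P$ refer to the law $u^2d\gamma$. Put
$$\theta_i=\sigma_ix_i,\qquad L_j=\max_{i\prec j}\theta_i,\qquad P_{ij}=\mathbb P(\theta_i=L_j).$$
Ties have probability zero, so $\sum_{i\prec j}P_{ij}\le1$. We claim that for $i\prec j$ and $\varepsilon>0$,
$$\mathcal E_i\ge c_i+p_i\,\mathbb EL_i-q_i(\mathbb EL_j+\varepsilon)-\pi^2\sigma_i^2\varepsilon^{-2}P_{ij}.\tag{17}$$

Fix all coordinates except $y=\theta_i$, and write $v(y)$ for the resulting section of $u$. Let $b$ be the largest $\theta_l$ with $l\prec j$ and $l\ne i$. If there is none, let $b$ be any number below the support of $v$. On this support, $L_j=\max(b,y)$.

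For $l=0,1,\dots$ put $y_l=b+l\varepsilon/2$. On $[b,\infty)$ let $\chi_l(y)=\cos(\pi(y-y_l)/\varepsilon)$ for $|y-y_l|\le\varepsilon/2$, and let $\chi_l=0$ otherwise. Below $b$ let $\chi_0=1$ and let the other $\chi_l$ vanish. Then $\sum\chi_l^2=1$, and almost everywhere we have the localization identity (cf. [12, Chapter 3])
$$\sum_l\big((\chi_lv)'\big)^2=v'^2+\pi^2\varepsilon^{-2}v^2\,\mathbf 1_{\{y>b\}}.$$
The function $\chi_lv$ vanishes outside $(L_i,y_{l+1})$. By (16), its energy is at least $c_i+p_iL_i-q_iy_{l+1}$ times its squared norm. On its support $y_{l+1}\le\max(b,y)+\varepsilon=L_j+\varepsilon$. Summing over $l$, recalling that $\partial_i=\sigma_i\,d/dy$, and integrating over the other coordinates, we obtain (17).

Optimization in $\varepsilon$ turns (17) into
$$\mathcal E_i\ge c_i+p_i\,\mathbb EL_i-q_i\,\mathbb EL_j-3(\pi/2)^{2/3}q_i\big(\sigma_i^2P_{ij}/q_i\big)^{1/3}.$$
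We average this over $j\succ i$ with weights $f_{ij}/q_i$. For maximal $i$ we use instead $\mathcal E_i\ge c_i+p_i\mathbb EL_i$, which follows directly from (16). When we sum over $i$ the expectations cancel, because $\sum_if_{ij}=p_j$. There remains
$$\sum_i\mathcal E_i\ge N^*-3(\pi/2)^{2/3}\sum_j\sum_{i\prec j}f_{ij}\big(\sigma_i^2/q_i\big)^{1/3}P_{ij}^{1/3}.$$
Hölder's inequality in the inner sum and (9) complete the proof. $\square$

Let us turn to special orders. We call an order *regular layered* if its elements form layers $0,\dots,r$, of sizes $n_0,\dots,n_r$, and it is generated by relations between consecutive layers as follows. Each element of layer $l-1$ lies below exactly $d_l\ge1$ elements of layer $l$, and all elements of layer $l$ lie above equally many elements of layer $l-1$. We write $d=\min d_l$ and $n_{\ge l}=n_l+\dots+n_r$.

**COROLLARY 3.1.** – *For a regular layered order with equal variances,*
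$$N^*=\min\Big\{\sum_{l=0}^rn_l\,\mu(s_l,s_{l+1}):\ -\infty=s_0<s_1<\dots<s_{r+1}=\infty\Big\},$$
*and*
$$N^*-N\le\min\Big\{9d^{-1/3}\Big(N^*+\frac n2\Big),\ \ 5\sum_{l=1}^r\Big(\frac{N^*n_l\,n_{\ge l}}{d_l}\Big)^{1/3}\Big\}.\tag{18}$$
*In particular, $\lambda(\Omega)/z_{\nu^*}^2\to1$ as $d\to\infty$, uniformly in the number and the sizes of the layers.*

*Proof.* – We may take $\sigma_i=1$. Choose minimizing $s_l$, and let $\mu_l$, $p_l$, $-q_l$ be the value and the two partial derivatives of $\mu$ at $(s_l,s_{l+1})$. Stationarity in $s_l$ says that $n_{l-1}q_{l-1}=n_lp_l$; call this number $F_l$. Distribute $F_l$ equally over the relations between layers $l-1$ and $l$. This gives a system of multipliers, so the formula for $N^*$ holds. For these relations $f_{ij}/q_i=1/d_l$, and Theorem 3.2 becomes
$$N^*-N\le3(\pi/2)^{2/3}\sum_{l=1}^rn_l\,p_l^{2/3}d_l^{-1/3}.\tag{19}$$

By (10), $|p_l-q_l|\le\sqrt{\mu_l}$. Therefore
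$$F_l=\sum_{l'\ge l}n_{l'}(p_{l'}-q_{l'})\le(n_{\ge l}N^*)^{1/2},$$
which gives the second bound in (18).

For the first it suffices to show that $p_l\le3\kappa^{3/2}$, where $\kappa=\mu_l+\frac12\ge\frac12$. For $l=r$ this follows from $p_r\le\sqrt{\mu_r}$. For $0<l<r$ write $(a,b)$ for the interval and $\varphi$ for its normalized eigenfunction. Contract $\varphi$ towards $b$ and use it as a test function on the shorter interval. To first order this gives
$$p_l(b-a)\le2\int\varphi'^2+\frac12\int y(b-y)\varphi^2\le2\kappa+(b-a)\sqrt\kappa.$$
Since $b-a\ge\pi/\sqrt\kappa$, we get $p_l\le\frac2\pi\kappa^{3/2}+\kappa^{1/2}\le3\kappa^{3/2}$. The last assertion follows from (15). $\square$

**COROLLARY 3.2.** – *Let the variances be equal.*

(i) *Suppose that the order requires each of $g$ means to exceed each of the other $n-g$, where $1\le g\le n/2$. Then, as $n\to\infty$, uniformly in $g$,*
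$$N\sim\min_s\{g\,\mu(s,\infty)+(n-g)\,\mu(-\infty,s)\}.$$
*In particular $N\sim n$ if $g=n/2$, and $N\sim\frac g2\log(n/g)$ if $g=o(n)$.*

(ii) *For the coordinatewise order on $\{0,1\}^r$, with $n=2^r\to\infty$,*
$$N\sim\frac\pi2\,n\sqrt r,\qquad 4\lambda(\Omega)\sim\pi^2n^2r.$$

*Proof.* – (i) The displayed minimum is $N^*$. Convexity and $\mu(0,\infty)=1$ give $\mu(s,\infty)+\mu(-\infty,s)\ge2$, with equality at $s=0$. So $N^*\ge2g$, with equality if $g=n/2$. By (18),
$$N^*-N\le5(gN^*)^{1/3}\le5(N^*)^{2/3}.$$
By (10) and (14), $s^2/4\le\mu(s,\infty)\le(1+s/2)^2$ for $s\ge0$. Since also $\mu(-\infty,s)>0$, it follows that $N^*\to\infty$ uniformly in $g$, and hence $N\sim N^*$. The formula for $g=o(n)$ follows from these bounds and the classical estimate $\log\mu(-\infty,s)\sim-s^2/2$ for the rate at which an Ornstein–Uhlenbeck process reaches a high level $s$.

(ii) Here $n_l=\binom rl$ and $d_l=r-l+1$, so $n_l/d_l=\binom{r+1}l/(r+1)$. Thus $\sum_l(n_l/d_l)^{1/3}=O(n^{1/3})$, and (18) gives $N^*-N=O\big((N^*n^2)^{1/3}\big)$. It remains to evaluate $N^*$.

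Let $S$ and $S'$ be binomial with parameters $(r,\frac12)$ and $(r-1,\frac12)$, and let $I_l$ be the optimal intervals. Then $N^*/n+\frac12=\mathbb E\kappa_{1/2}(I_S)$. For any interval,
$$\pi^2|I|^{-2}+\tfrac14\inf_Iy^2\le\kappa_{1/2}(I)\le\pi^2|I|^{-2}+\tfrac14\sup_Iy^2.$$
Intervals of a common length $b$, centred at $b(l-r/2)$, give the upper bound $\pi^2b^{-2}+b^2(\sqrt r+1)^2/16$. Its minimum over $b$ is $\frac\pi2(\sqrt r+1)$.

For the lower bound let $y_l$ be the point of $\overline{I_l}$ nearest to 0, choose $l_0$ with $y_{l_0}=0$, and put $M^2=\mathbb Ey_S^2$. Summation by parts and the Cauchy–Schwarz inequality give
$$\mathbb E(y_{S'+1}-y_{S'})=\frac4r\,\mathbb E\big[(S-\tfrac r2)y_S\big]\le\frac{2M}{\sqrt r}.$$
Let $J=\{l\ne l_0:|l-r/2|\le r^{2/3}\}$, so that $\mathbb P(S\in J)\to1$. For large $r$ and $l\in J$, the length $|I_l|$ equals $y_{l+1}-y_l$ if $l>l_0$, and $y_l-y_{l-1}$ if $l<l_0$. Uniformly on $J$, both $\mathbb P(S'=l)$ and $\mathbb P(S'=l-1)$ are asymptotic to $\mathbb P(S=l)$. Hence $\mathbb E[|I_S|;S\in J]\le(2+o(1))M/\sqrt r$. By Jensen's inequality,
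$$\mathbb E\kappa_{1/2}(I_S)\ge(1-o(1))\frac{\pi^2r}{4M^2}+\frac{M^2}4\ge(1-o(1))\frac\pi2\sqrt r.$$
This proves the formula for $N$. The one for $\lambda(\Omega)$ follows from (2) and $z_\nu\sim\nu$. $\square$

*Remark.* – The case $g=1$ of (i) is the theorem of Li and Shao [22].

## 4. Construction of estimators

The estimators of Bickel [5] and of Korányi and MacGibbon [18] are built from the logarithmic gradient of the principal eigenfunction, which is unknown for a general order. However, Stein's identity
$$R(\omega,x+\psi)=n+\mathbb E_\omega\sum_i\big(2\partial_i\psi_i+\psi_i^2\big)(X)\tag{20}$$
involves only the derivative of $\psi_i$ in its own variable, and $\psi$ need not be a gradient. We may therefore treat each coordinate as a one dimensional problem on the interval left to it by the others.

Let $C$ be a pairwise cone, and put $G=N^*+n/2$ and $\beta=G/\sqrt8$. Let $\varphi_I$ be the positive eigenfunction belonging to $\kappa_\beta(I)$. For $x\in C$ define
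$$\psi_i(x)=2\,\frac{\varphi_I'(x_i)}{\varphi_I(x_i)},\qquad I=W_i(x).$$

As in [5] and [18], this field must be modified near the boundary. Fix a unit vector $w\in C$. For $0<a<1$ the set $\Omega+aw$ is a compact subset of $C$. Choose $\chi_a\in C_c^\infty(C)$ equal to 1 on a neighbourhood $O_a\subset(1+2a)B$ of this set. Extending $\chi_a\psi$ by zero, put
$$\delta_{t,a}(x)=x+t^{-1}(\chi_a\psi)(t^{-1}x+aw).$$

**THEOREM 4.1.** – *Let $C$ be a pairwise cone and $\Omega=\overline C\cap B$. If $a_t\downarrow0$ sufficiently slowly, the estimators $\delta_t^*=\delta_{t,a_t}$ satisfy*
$$\sup_{\omega\in t\Omega}R(\omega,\delta_t^*)\le n-G^2t^{-2}+o(t^{-2})\qquad(t\to\infty).$$
*Moreover $G^2\ge(\frac14-\varepsilon_n)\cdot4\lambda(\Omega)$, where $\varepsilon_n$ depends only on $n$ and tends to 0 as $n\to\infty$.*

*Proof.* – Since $W_i(x)$ does not depend on $x_i$, the equation for $\varphi_I$ gives
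$$2\partial_i\psi_i+\psi_i^2=4\{\beta^2x_i^2-\kappa_\beta(W_i(x))\}.\tag{21}$$
By Lemma 3.1 we have, on $C$,
$$\sum_i(2\partial_i\psi_i+\psi_i^2)\le8\beta^2|x|^2-4\sqrt2\,\beta G=-G^2(2-|x|^2).\tag{22}$$

We check that $\psi_i$ and $\partial_i\psi_i$ are bounded on compact subsets of $C$. On such a set, $W_i(x)$ contains $[x_i-b,x_i+b]$ for a fixed $b>0$, so $\kappa_\beta(W_i(x))$ is bounded. On this interval $v=\varphi_I'/\varphi_I$ is finite and satisfies $v'\le A^2-v^2$ for a fixed $A>0$. Comparison with the corresponding equation gives $|v(x_i)|\le A\coth(Ab)$. This bounds $\psi_i$, and (21) then bounds $\partial_i\psi_i$.

Thus (20) applies to $\delta_{t,a}$, and the function $q_a=\sum_i\{2\partial_i(\chi_a\psi_i)+(\chi_a\psi_i)^2\}$ is bounded. With $Z$ standard normal,
$$t^2\big(R(\omega,\delta_{t,a})-n\big)=\mathbb E\,q_a\big(t^{-1}\omega+aw+t^{-1}Z\big).$$
The argument of $q_a$ lies in $O_a$ with probability tending to 1, uniformly for $\omega\in t\Omega$. By (22),
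$$\limsup_{t\to\infty}\ \sup_{\omega\in t\Omega}t^2\big(R(\omega,\delta_{t,a})-n\big)\le-G^2\{2-(1+2a)^2\}.$$
Letting $a=a_t$ decrease slowly enough proves the first assertion.

Finally, $\lambda(\Omega)\le z_{G-1}^2$ by Theorem 3.1. Since $G\ge n/2$ and $z_\nu\sim\nu$, the ratio $z_{G-1}/G$ tends to 1 as $n\to\infty$, uniformly in $C$. This gives the second assertion. $\square$
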